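\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\se}{\mathsf e}
\newcommand{\sh}{\mathsf h}
\newcommand{\sff}{\mathsf f}

\begin{document}

\title{Almost Sure Convergence and Asymptotic Efficiency of\\
Online EM for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online EM algorithm of Mongillo and Den\`eve and of Capp\'e fits a Hidden Markov Model (HMM) in one pass, and re-estimates the parameter after every observation.
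Its convergence was left open by Capp\'e in 2011.
We prove that it converges almost surely to the set of stationary points of the limiting likelihood, for smooth compact exponential families and rapidly mixing data.
The model need not be correct.
For finite alphabets we allow the whole parameter space, on whose boundary the filter need not forget its past.
We prove convergence to the set of EM fixed points for the unmodified algorithm with step sizes $c/t$, $c<1$.
The same holds for all step sizes $ct^{-\beta}$, $1/2<\beta\le1$, if the M-step uses a pseudo-count that diverges, however slowly.
No projection or stability assumption is needed in either case.
Finally, at a nondegenerate interior local maximum and for $\beta<1$, we give the rate of convergence and show that the averaged iterates have the same first-order expansion as the maximum likelihood estimator.
\end{abstract}

\section{Introduction}

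\subsection{Background}

HMMs are usually fitted by the Baum--Welch algorithm \cite{BPSW}, which is an instance of Expectation-Maximization (EM).
Each of its iterations passes through the entire record, so it cannot be run on a data stream.
A one-pass version with constant memory was proposed by Mongillo and Den\`eve \cite{MD} for finite alphabets, and by Capp\'e \cite{Cappe} for exponential families.
It also underlies the particle versions of online EM surveyed in \cite{Kantas}.

Capp\'e identified the candidate limits of the algorithm, and observed that its averaged iterates perform comparably to the maximum likelihood estimator.
He also pointed out that the usual theory of Stochastic Approximation (SA) does not apply, and left convergence open.
To our knowledge, it has remained open.
The aim of this paper is to prove convergence and to justify the observation about averaging.

\subsection{Problem Formulation}

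Let $[m]=\{1,\dots,m\}$ be the set of hidden states.
An HMM with parameter $\theta\in\Theta$ has a transition matrix $q_\theta$ and emission densities $g_\theta(j,\cdot)$.
We suppose that
\begin{equation}\label{eq:model}
q_\theta(i,j)\,g_\theta(j,y)=\exp\ip{s(i,j,y)}{\psi(\theta)},
\end{equation}
where $s\in[0,\infty)^D$, $\psi\in[-\infty,\infty)^D$, and $0\cdot(-\infty)=0$.
Nonnegativity of $s$ is no restriction, since a statistic can be split into its positive and negative parts.
Adding coordinates if necessary, we take the first $m^2$ coordinates of $s$ to be the indicators of the pairs $(i,j)$.
Let $\cS$ be the closed convex hull of the range of $s$.
The first $m^2$ coordinates $S(i,j)$ of $S\in\cS$ are its \textbf{pair frequencies}.

\textbf{Models:}
We study two classes.
In both, $\Theta$ is a compact convex polytope, and interiors and gradients are taken in its affine hull.
\begin{itemize}
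\item \textbf{Model E} (exponential family).
On a neighborhood of $\Theta$, \eqref{eq:model} holds with $\psi$ finite and $C^\infty$, and $q_\theta$ is bounded away from zero.
Whenever $S\in\cS$ has positive pair frequencies, $\ip{S}{\psi(\cdot)}$ has a unique maximizer $\bar\theta(S)$ in $\Theta$.
An example is a Gaussian HMM with $q_\theta\ge\eps$, and with means and (positive) variances in compact intervals.
\item \textbf{Model F} (finite alphabet).
The observations take finitely many values, and $\Theta$ consists of \textit{all} pairs $(q,g)$ of stochastic matrices.
The vector $s$ consists of the indicators of $(i,j)$ and of $(j,y)$, and $\psi(\theta)=(\log q,\log g)$.
\end{itemize}

\textbf{Algorithm:}
Choose $\theta_0\in\Theta$, a positive probability vector $\phi_0$, and vectors $\rho_0(j)\in\cS$, $j\in[m]$.
In Model F, all entries of $\theta_0$ and $\rho_0(j)$ are to be positive.
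When $Y_t$ arrives, put $M_t(i,j)=q_{\theta_{t-1}}(i,j)g_{\theta_{t-1}}(j,Y_t)$ and compute
\begin{gather}
\pi_t=\sum_{i,j}\phi_{t-1}(i)M_t(i,j),\qquad
\phi_t=\frac{\phi_{t-1}M_t}{\pi_t},\qquad
B_t(j,i)=\frac{\phi_{t-1}(i)M_t(i,j)}{\pi_t\,\phi_t(j)},\label{eq:filter}\\
\rho_t(j)=\sum_iB_t(j,i)\big[(1-\gamma_t)\rho_{t-1}(i)+\gamma_t\,s(i,j,Y_t)\big],\qquad
S_t=\sum_j\phi_t(j)\rho_t(j).\label{eq:rho}
\end{gather}
Here $\pi_t$ is the predictive density of $Y_t$, $\phi_t$ is the filter, and the stochastic matrix $B_t$ is the backward kernel.
The \textbf{M-step} takes $\theta_t$ to be a maximizer of $\ip{S_t+\mu_t\mathbf 1}{\psi(\cdot)}$ over $\Theta$.
The original algorithm has $\mu_t=0$, and we always make this choice in Model E.
In Model F the M-step just normalizes the rows of the two tables in $S_t+\mu_t\mathbf 1$.
As $S_t$ averages about $1/\gamma_t$ observations, $\mu_t/\gamma_t$ acts as a \textbf{pseudo-count}.

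\textbf{Assumptions:}
Put $b_t=\max_{i,j}\|s(i,j,Y_t)\|_1\ge1$.
The following are assumed throughout.
\begin{enumerate}
\item[(Y1)] The process $\{Y_t\}_{t\in\mathbb Z}$ is stationary, and its strong mixing coefficients satisfy $\alpha(n)=O(n^{-r})$ for every $r$.
\item[(Y2)] All moments of $b_0$ are finite. (In Model F, $b_t=2$.)
\item[(S1)] $\gamma_t\in(0,1)$, and $t^\beta\gamma_t\to c$ for some $\beta\in(1/2,1]$ and $c>0$. Also $0\le\mu_t\to0$.
\end{enumerate}
For instance, (Y1) holds for the output of any stationary, irreducible, aperiodic finite-state HMM, whatever its number of states.

\subsection{Contributions of the Paper}

There are two obstacles.
First, $S_t$ does not satisfy a recursion of Robbins--Monro type.
Each observation revises the weights of all past hidden states, and these weights were computed with outdated parameters.
Second, in Model F the parameter can approach the boundary of $\Theta$.
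There the filter need not forget its past, and the limiting likelihood need not be differentiable.
Moreover, each row of $\theta_t$ moves with its own step size, roughly $\gamma_t$ divided by the frequency of its state.
The rows of rare states need not move slowly at all.

Call a run of the algorithm \textbf{coalescent} if
\[
\omega_t:=\max_{j,j'}\|\rho_t(j)-\rho_t(j')\|_1\to0 .
\]
Our contributions are as follows.
\begin{enumerate}
\item Almost every coalescent run converges to the set of EM fixed points, boundary points included, and its average predictive log-likelihood converges (Theorem \ref{thm:conv}).
\item Coalescence is automatic in Model E. This settles Capp\'e's question in the compact setting that he considers, under our smoothness and moment assumptions. It is also automatic in Model F for the step sizes and pseudo-counts listed in the abstract (Theorem \ref{thm:coal}).
\item The likelihood values of the EM fixed points form a null set, even when boundary points are included (Theorem \ref{thm:sard}). Such a property is often a hypothesis in convergence theorems.
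\item The averaged iterates are asymptotically efficient (Theorem \ref{thm:rate}).
\end{enumerate}
For the remaining choices in Model F, in particular $\mu_t=0$ with $\beta<1$ or $c\ge1$, our convergence result is conditional on coalescence.

\subsection{Scope and Organization of the Paper}

We consider finitely many hidden states and exact filtering.
Section \ref{sec:results} reviews earlier work and states the results.
Section \ref{sec:lik} studies the limiting likelihood, without reference to the algorithm.
Convergence is proved in Section \ref{sec:conv}, and the rates in Section \ref{sec:rate}.

\section{Online EM and Stochastic Approximation}\label{sec:results}

\subsection{Historical Review}

For independent observations, online EM is a Robbins--Monro scheme for the sufficient statistics.
Capp\'e and Moulines \cite{CM} prove convergence in that case under a stability assumption, and analyze averaging.
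For HMMs, \cite{Cappe} analyzes \eqref{eq:rho} with the parameter \textit{held fixed}.
It is assumed there that the model is correct, that $\Theta$ is compact, and that the transition probabilities are bounded below.

The closest convergence theorem is that of Le Corff and Fort \cite{LF}.
It concerns a different algorithm, Block Online EM, which freezes the parameter over blocks of increasing length.
They allow general state spaces, assume that the transition densities are bounded below, and obtain rates with and without averaging.
An online EM algorithm for changepoint models, with a supporting analysis, is given in \cite{YSD}.
For recursive maximum likelihood, which is a gradient method, convergence and rates are proved in \cite{Tadic} when the iterates remain in a compact set on which the filter forgets uniformly.

Several ideas used below come from elsewhere.
Our Lyapunov function is a long-run version of the free energy of Neal and Hinton \cite{NH}.
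We remove the memory from \eqref{eq:rho} with an absolute probability sequence, a device of Kolmogorov and Blackwell \cite{Blackwell}.
Combining limiting trajectories with Sard's theorem is standard in SA \cite{BHS}.
The decomposition of hidden paths in Lemma \ref{lem:boundary} is related to Kaijser's subrectangular products \cite{Kaijser} and to the transition classes of Allahbakhshi and Quas \cite{AQ}.
Section \ref{sec:rate} uses the averaging argument of Polyak and Juditsky \cite{PJ}, and a subdivision estimate of the kind used for Young integrals \cite{Young}.

\subsection{Convergence Theorems}

For $u\in[-\infty,\infty)^D$ and an integer interval $J=(n,n']$, define
\[
Z_J(u)=\sum_{x_n,\dots,x_{n'}}\exp\sum_{t\in J}\ip{s(x_{t-1},x_t,Y_t)}{u}.
\]
The normalized summands form the \textbf{Gibbs law} on hidden paths.
Since $Z$ is submultiplicative, Kingman's theorem shows that, for each $u$, almost surely
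\begin{equation}\label{eq:P}
\lim_n\frac1n\log Z_{(0,n]}(u)=\lim_n\frac1nE\log Z_{(0,n]}(u)=\inf_n\frac1nE\log Z_{(0,n]}(u)=:P(u).
\end{equation}
The \textbf{limiting log-likelihood} is $\ell(\theta)=P(\psi(\theta))$.
By Lemma \ref{lem:smooth} below, it is $C^\infty$ near $\Theta$ in Model E, and in the interior of $\Theta$ in Model F.

Next we describe the model estimated from a limiting statistic.
In Model E, call $S\in\cS$ \textbf{admissible} if its pair frequencies are positive, and put $u(S)=\psi(\bar\theta(S))$.
In Model F, call $S\in\cS$ admissible if $\sum_jS(i,j)=\sum_jS(j,i)$ for every $i$.
Call state $i$ \textbf{active} if this sum is positive.
If the coordinate $S_a$ is positive, let $u_a(S)$ be the logarithm of the ratio of $S_a$ to the sum of its row; otherwise let $u_a(S)=-\infty$.
Then $u(S)$ describes an HMM on the active states, with limiting log-likelihood $P(u(S))$.
In both models, for admissible $S$,
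\[
\Phi(S):=\max_{\theta\in\Theta}\ip{S}{\psi(\theta)}=\ip{S}{u(S)} .
\]

\begin{definition}
An admissible $S$ is an \textbf{EM fixed point} if $P(u(S))>-\infty$ and
\begin{equation}\label{eq:fixed}
P(u)\ge P(u(S))+\ip{S}{u}-\Phi(S),\quad\forall u\in[-\infty,\infty)^D .
\end{equation}
Its \textbf{value} is $P(u(S))$.
\end{definition}

The gradient of the convex function $n^{-1}\log Z_{(0,n]}$ is the statistic computed by the batch E-step.
Condition \eqref{eq:fixed} says that $S$ is a subgradient of $P$ at $u(S)$.
Thus an M-step followed by a limiting E-step reproduces $S$.

\begin{theorem}\label{thm:conv}
Almost surely, if the run is coalescent, then there is a finite number $\ell_\infty$, depending on the run, with the following properties.
\begin{enumerate}
\item The sequence $\{S_t\}$ is bounded, and each of its limit points is an EM fixed point with value $\ell_\infty$.
\item $n^{-1}\sum_{t\le n}\log\pi_t\to\ell_\infty$.
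\item Each limit point $\theta$ of $\{\theta_t\}$ in the interior of $\Theta$ satisfies $\ell(\theta)=\ell_\infty$ and $\nabla\ell(\theta)=0$. If it is an isolated zero of $\nabla\ell$, then $\theta_t\to\theta$.
\item In Model E, $\ell(\theta_t)\to\ell_\infty$, and every limit point $\theta$ satisfies $\ip{\nabla\ell(\theta)}{\theta'-\theta}\le0$ for all $\theta'\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:coal}
Put $\delta_t=\min_{i,j}q_{\theta_t}(i,j)$.
Every run with $\gamma_tb_t/\delta_{t-1}\to0$ is coalescent.
In particular, the conclusions of Theorem \ref{thm:conv} hold almost surely in each of the following cases:
\begin{enumerate}
\item Model E.
\item Model F with $\beta=1$ and $c<1$, where $\mu_t=0$ is allowed.
\item Model F with $\mu_t/\gamma_t\to\infty$.
\end{enumerate}
\end{theorem}

We write $X_t=\tO(x_t)$ if, along the sample path, $X_t=O(x_tt^\eps)$ for every $\eps>0$.
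By (Y2) and the Borel--Cantelli lemma, $b_t=\tO(1)$ almost surely.
Let $p_\theta(Y_1^n)$ denote the likelihood of $Y_1,\dots,Y_n$ under any fixed initial law.

\begin{theorem}\label{thm:rate}
Suppose that $\beta<1$, that $\gamma_t$ is nonincreasing, and that $\mu_t=\tO(\gamma_t)$.
Let $\theta^*$ be an interior point of $\Theta$ at which $\nabla\ell(\theta^*)=0$ and $H=-\nabla^2\ell(\theta^*)$ is positive definite.
Then, almost surely on the event $\{\theta_t\to\theta^*\}$, we have $\theta_t-\theta^*=\tO(t^{-\beta/2})$ and
\begin{equation}\label{eq:eff}
\frac1n\sum_{t=1}^n\theta_t-\theta^*=\frac1nH^{-1}\nabla\log p_{\theta^*}(Y_1^n)+\tO\big(n^{-\beta}+n^{\beta/2-1}\big).
\end{equation}
\end{theorem}

The remainder in \eqref{eq:eff} is $o(n^{-1/2})$.
When $\theta^*$ is the true parameter, $H$ is the Fisher information, and the leading term is that of the maximum likelihood estimator \cite{BRR}.
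In Model F, the choice $\gamma_t=(t+1)^{-0.6}$, $\mu_t=\gamma_t\log t$ meets the step size requirements of all three theorems.

\section{The Limiting Likelihood}\label{sec:lik}

For $I\subseteq[D]$, let $U_I\cong\R^I$ consist of the vectors $u$ that are finite exactly on $I$.
Call $u$ rational if its finite coordinates are rational.
Put $\bar b=Eb_0$.
We use three consequences of the definitions.
\begin{enumerate}
\item[(P1)] $P$ is nondecreasing, and $P(u+\eps\mathbf 1)\le P(u)+\eps\bar b$ for $\eps>0$. Hence on each $U_I$ it is either Lipschitz or identically $-\infty$.
\item[(P2)] If $u^n\downarrow u$, then $P(u^n)\downarrow P(u)$. This follows from monotone convergence and the infimum in \eqref{eq:P}.
\item[(P3)] If $P(u)>-\infty$, then almost surely $Z_J(u)>0$ for all nonempty $J$, and so $|\log Z_J(u)|\le C_u\sum_{t\in J}b_t$.
\end{enumerate}

\subsection{Averages over Windows}

The following standard estimate is applied both to the data and to the hidden paths.

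\begin{lemma}\label{lem:cum}
Let $\cG_1,\dots,\cG_K$ be $\sigma$-algebras.
Suppose that $|\mathrm{Cov}(f,f')|\le\lambda(G)\|f\|_\infty\|f'\|_\infty$ whenever $f$ is measurable for $\bigvee_{j\le k}\cG_j$ and $f'$ for $\bigvee_{j\ge k+G}\cG_j$, where $\lambda(G)$ decays faster than every power of $G$.
Let $\xi_k$ be $\cG_k$-measurable vectors of norm at most $T_k$.
Then every joint cumulant of order $r$ of the components of $\sum_k\xi_k$ has modulus at most $C\sum_kT_k^r$.
For scalars bounded by $T$,
\begin{equation}\label{eq:mom}
E\Big|\sum_k(\xi_k-E\xi_k)\Big|^{2r}\le CK^rT^{2r}.
\end{equation}
The constants depend only on $r$ and $\lambda(\cdot)$.
\end{lemma}

\begin{proof}
Expand the cumulant as a sum over tuples $(k_1,\dots,k_r)$.
Let $G$ be the largest gap between consecutive entries of a sorted tuple.
If $G\ge1$, write the term as a polynomial in moments, and factor each moment across that gap.
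The result is a joint cumulant of two independent groups, which is zero.
Hence, with $\lambda(0)=1$, every term is at most
\begin{equation}\label{eq:term}
C\lambda(G)\prod_iT_{k_i}\le C\lambda(G)\sum_iT_{k_i}^r .
\end{equation}
A given index occurs in at most $r(2rG+1)^{r-1}$ tuples with largest gap $G$.
Summing over $G$ proves the first claim.
A central moment of order $2r$ is a sum of products of at most $r$ cumulants, whose orders add up to $2r$.
This gives \eqref{eq:mom}.
\end{proof}

By (Y1), the lemma applies with $\lambda=4\alpha$ to functions of consecutive disjoint blocks of the data.
Now define
\[
n_1=1,\quad L_k=\lceil n_k^{1/2}\rceil,\quad K_k=\lceil n_k^{(2\beta-1)/4}\rceil,\quad N_k=K_kL_k,\quad n_{k+1}=n_k+N_k .
\]
The \textbf{window} $W_k=(n_k,n_{k+1}]$ is divided into $K_k$ \textbf{blocks} of length $L_k$.
Note that $N_k=o(n_k^\beta)$.

\begin{lemma}\label{lem:lln}
Almost surely, $N_k^{-1}\sum_{t\in W_k}b_t\to\bar b$, and for every rational $u$ with $P(u)>-\infty$,
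\[
\frac1{N_k}\sum_{\text{blocks }J\subseteq W_k}\log Z_J(u)\to P(u).
\]
\end{lemma}

\begin{proof}
The variables $L_k^{-1}\log Z_J(u)$ have means tending to $P(u)$, and are bounded in $L^2$ by (P3).
Clip them at $\pm K_k^{1/4}$.
This changes the means by $o(1)$.
Since $b_t=\tO(1)$, it almost surely changes no variable for large $k$.
By \eqref{eq:mom}, the clipped average deviates from its mean by more than $\eps$ with probability $O(K_k^{-r/2})$.
This is summable for large $r$.
The same argument applies to the block averages of $b_t$.
\end{proof}

\subsection{Values of the Fixed Points}

The main result of this section is the following.

\begin{theorem}\label{thm:sard}
The set of values of EM fixed points has Lebesgue measure zero.
\end{theorem}

The proof requires two lemmas on the regularity of $P$.

\begin{lemma}\label{lem:smooth}
The function $\ell$ is $C^\infty$ near $\Theta$ in Model E, and in the interior of $\Theta$ in Model F.
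On these sets, almost surely, $n^{-1}\log Z_{(0,n]}(\psi(\theta))$ converges locally uniformly to $\ell$, together with all its derivatives.
\end{lemma}

\begin{proof}
Locally $q_\theta\ge\eps$.
The Gibbs law at $\psi(\theta)$ is a Markov chain whose transition probabilities have the form
\[
\frac{q_\theta(i,j)v_t(j)}{\sum_{j'}q_\theta(i,j')v_t(j')}\ge\eps\,\frac{v_t(j)}{\sum_{j'}v_t(j')}
\]
for some nonnegative vectors $v_t$.
By this Doeblin condition, Lemma \ref{lem:cum} applies to the vectors $s(X_{t-1},X_t,Y_t)$ for fixed data, with $\lambda(G)=2(1-\eps)^{G-1}$.
The derivatives of $\log Z_{(0,n]}$ in $u$ are the cumulants of their sum.
Those of order $r$ are therefore $O(\sum_{t\le n}b_t^r)$, which is $O(n)$ by the ergodic theorem.
The chain rule gives the same bound for derivatives in $\theta$.
Now apply the Arzel\`a--Ascoli theorem, and identify the limit by using \eqref{eq:P} on a countable dense set.
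\end{proof}

On the boundary there is no Doeblin condition.
We recover one by splitting the hidden paths into finitely many families.

\begin{lemma}\label{lem:boundary}
In Model F, if $P$ is finite on $U_I$, then it is the maximum of finitely many $C^\infty$ functions on $U_I$.
\end{lemma}

\begin{proof}
\textit{Step 1: A typical sequence.}
For a word $w$ of positive probability, let $V_t$ be the waiting time from $t$ until the start of the next occurrence of $w$.
Apply \eqref{eq:mom} to the indicators that consecutive blocks equal $w$.
This shows that $V_0$ has all moments.
Hence we can fix a realization $y_1y_2\cdots$ with the following properties.
\begin{enumerate}
\item[(a)] Every word that occurs does so infinitely often, and its waiting times satisfy $\sum_{t\le n}V_t^r=O(n)$ for every $r$.
\item[(b)] For every rational $u\in U_I$, we have $\log Z_{(0,n]}(u)=nP(u)+o(n)$, and $\log Z_J(u)\le|J|P(u)+o(n)$ uniformly over $J\subseteq(0,n]$.
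\end{enumerate}
For the last inequality, cut $J$ along a fixed grid of mesh $L$, use submultiplicativity and the ergodic theorem, and then let $L\to\infty$.

\textit{Step 2: Cutting the sequence.}
Call a hidden path \textit{allowed} if its weight is positive; this depends on $u$ only through $I$.
For a word $v$, let $[v]$ be the relation on $[m]$ that links $i$ to $j$ when some allowed path from $i$ to $j$ emits $v$.
Then $[vv']=[v][v']$.
We write $A\sh$ for the image of a set $A$ under a relation $\sh$.

There are finitely many relations.
By Ramsey's theorem, there are times $p_1<p_2<\cdots$ such that the words on all the intervals $(p_k,p_l]$, $k<l$, have the same relation $\se$.
In particular $\se\se=\se$.
Let $w_k$ be the word on $(p_k,p_{k+1}]$.
Select disjoint occurrences of $w_1w_2w_3$ greedily from left to right, and cut the sequence at both ends of each selected $w_2$.
Call the cuts $t_0<t_1<\cdots$.
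The pieces between the cuts are alternately $w_2$ and words of the form $w_3vw_1$.
By (a), their lengths $T_k=t_k-t_{k-1}$ satisfy
\begin{equation}\label{eq:pieces}
\sum_{t_k\le n}T_k^r=O(n),\quad\forall r,\qquad\text{and}\qquad T_k=o(t_k).
\end{equation}

Let $\sh_k$ be the relation of the piece $(t_{k-1},t_k]$.
Then $\sh_k=\se\sh_k=\sh_k\se$.
By (a), this piece also occurs inside some $(p_1,p_l]$, so $\se=\sff\sh_k\sff'$ for some relations $\sff,\sff'$.
Order the family $\cL=\{A\subseteq[m]:A\se=A\}$ by inclusion.
The three maps $A\mapsto A\sff\se$, $A\mapsto A\sh_k$ and $A\mapsto A\sff'\se$ send $\cL$ to itself, and applying them in this order gives the identity.
As $\cL$ is finite, $A\mapsto A\sh_k$ is a bijection.
It is monotone, and so is its inverse, which is one of its powers.
It therefore preserves the \textit{height} of $A$, that is, the length of the longest strictly increasing chain in $\cL$ ending at $A$.
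Heights lie between $0$ and $m$.

\textit{Step 3: Channels.}
For an allowed path $x$, put $A_k=\{x_{t_k}\}\se\in\cL$.
Then
\[
x_{t_k}\in\{x_{t_{k-1}}\}\sh_k=A_{k-1}\sh_k,\qquad\text{and hence}\qquad A_k\subseteq A_{k-1}\sh_k .
\]
Say that the path \textit{drops} on piece $k$ if this inclusion is strict.
The height of $A_k$ decreases at a drop and is otherwise unchanged.
So a path drops at most $m$ times.

Let $J$ be an interval between two cuts, and let $A\in\cL$.
The \textit{channel} $(J,A)$ consists of the allowed paths on $J$ whose initial set is $A$ and which never drop.
Let $Z_J^A(u)$ be their total weight.
In a channel the sets $A_k=A_{k-1}\sh_k$ are prescribed.
At each cut after the first, the constraint on the path is exactly that
\[
x_{t_k}\in\{j\in A_k:\{j\}\se=A_k\}.
\]
If $\{i\}\se=A_{k-1}$, then $\{i\}\sh_k=A_k$.
Thus \textit{every} state permitted at one cut is joined to \textit{every} state permitted at the next.

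For a piece equal to $w_2$, the total weights of these connections lie in an interval $[1/C,C]$, locally uniformly in $u\in U_I$.
Under the Gibbs law restricted to a nonempty channel, the states at the cuts therefore form a Markov chain that satisfies a Doeblin condition with constant $C^{-2}$ at every second step.
Apply Lemma \ref{lem:cum} to the sums of $s$ over the pieces, and use \eqref{eq:pieces}.
It follows that $n^{-1}\log Z_J^A$ and each of its derivatives are locally bounded on $U_I$, uniformly over $n$ and over nonempty channels with $J\subseteq(0,n]$.

\textit{Step 4: Some channel attains $P$.}
For large $n$, choose disjoint intervals $J_0,\dots,J_m\subseteq(0,n]$ between cuts, each of length $n/(m+1)+o(n)$.
Every allowed path has no drop in at least one of them.
If $J_l^-$ and $J_l^+$ are the parts of $(0,n]$ before and after $J_l$, then
\[
Z_{(0,n]}\le\sum_{l,A}Z_{J_l^-}\,Z_{J_l}^A\,Z_{J_l^+},\qquad Z_{J_l}^A\le Z_{J_l}.
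\]
By (b), these two inequalities imply that
\[
\max_{l,A}\frac{m+1}{n}\log Z_{J_l}^A(u)\to P(u)
\]
for rational $u\in U_I$.
Pass to a subsequence along which the same pairs $(l,A)$ give nonempty channels.
By Step 3, along a further subsequence each of the corresponding functions converges to a $C^\infty$ function.
The maximum of these limits equals $P$ at rational points, and hence everywhere by (P1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sard}]
Let $S$ be a fixed point.
In Model E, let $\Sigma$ be the relatively open face of $\Theta$ that contains $\theta=\bar\theta(S)$.
In Model F, let $\theta$ be the HMM on the active states described by $u(S)$, and let $\Sigma$ be the manifold of HMMs with the same states and the same zero entries.
On $\Sigma$, let $\psi$ take the value $-\infty$ at all coordinates that involve inactive states.
There are finitely many possible $\Sigma$.
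By the two lemmas, $P\circ\psi=\max_if_i$ on $\Sigma$, for finitely many smooth functions $f_i$ that depend only on $\Sigma$.

The smooth function $\ip{S}{\psi(\cdot)}$ on $\Sigma$ is maximal at $\theta$, so its gradient vanishes there.
By \eqref{eq:fixed}, every directional derivative of $\max_if_i$ at $\theta$ is nonnegative.
By separation of convex sets, there are a set $B$ of indices that attain the maximum, and positive weights $\lambda_i$ with sum one, such that $\sum_{i\in B}\lambda_i\nabla f_i(\theta)=0$.
The values $f_i(\theta)$, $i\in B$, are equal.
Hence $(\theta,\lambda)$ is a critical point of $\sum_{i\in B}\lambda_if_i(\theta)$ on the product of $\Sigma$ and an open simplex, with critical value $P(u(S))$.
By Sard's theorem, the critical values of a $C^\infty$ function form a null set.
There are finitely many pairs $(\Sigma,B)$, and the result follows.
\end{proof}

\section{Convergence of the Iterations}\label{sec:conv}

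In this section we fix data for which $b_t=\tO(1)$ and the conclusions of Lemma \ref{lem:lln} hold.
All further arguments are deterministic.
Put $u_t=\psi(\theta_t)$.

\subsection{Removing the Memory}

\begin{lemma}\label{lem:mem}
Let $d_0=\max_j\|\rho_0(j)\|_1$ and $d_t=(1-\delta_{t-1})d_{t-1}+\gamma_tb_t$.
Then $\omega_t\le8d_t$.
\end{lemma}

\begin{proof}
For a positive matrix $M$, define
\[
\chi(M)=\min_{i,j,k,l}\frac{M(i,j)M(k,l)}{M(i,l)M(k,j)},\qquad
\tau_B(M)=\frac{1-\sqrt{\chi(M)}}{1+\sqrt{\chi(M)}} .
\]
Birkhoff's coefficient $\tau_B$ is submultiplicative \cite[Chapter 3]{Seneta}.
The emission densities cancel in $\chi(M_t)$, so $\chi(M_t)\ge\delta_{t-1}^2$ and $\tau_B(M_t)\le1-\delta_{t-1}$.

Run the backward kernels from $X_n=j$.
The law of $X_t$ is proportional to $\phi_t(\cdot)M(\cdot,j)$, where $M=M_{t+1}\cdots M_n$.
For two values of $j$, each of these laws dominates $\chi(M)$ times the other.
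Their total variation distance is thus at most
\[
1-\chi(M)\le4\tau_B(M)\le4\prod_{r=t+1}^n(1-\delta_{r-1}).
\]
The last bound also holds for the laws of $(X_{t-1},X_t)$, and is trivial for $t=n$.
By \eqref{eq:rho}, $\rho_n(j)$ is a weighted sum of the means of $\rho_0(X_0)$ and of $s(X_{t-1},X_t,Y_t)$, $1\le t\le n$.
The weights do not depend on $j$, and are at most $1$ and $\gamma_t$ respectively.
Summing the bounds gives $\omega_n\le8d_n$.
\end{proof}

In Model F, \eqref{eq:rho} and the M-step show that, for some $C>0$,
\begin{equation}\label{eq:floor}
\text{every entry of }\theta_t\text{ is at least }\ C^{-1}\Big(\mu_t+\prod_{r\le t}(1-\gamma_r)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:coal}]
If $\gamma_tb_t=o(\delta_{t-1})$, then $\sum\delta_t=\infty$, and the recursion for $d_t$ gives $d_t\to0$.
In Case 1, $\delta_t$ is bounded below and $\gamma_tb_t\to0$.
Cases 2 and 3 follow from \eqref{eq:floor}, since in Case 2 the product equals $t^{-c+o(1)}$.
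\end{proof}

From now on the run is assumed to be coalescent.
The key step is to replace the filter in \eqref{eq:rho} by weights that take the entire future into account.
By a diagonal argument, there is a sequence $n\to\infty$ along which $\phi_nB_n\cdots B_{t+1}$ converges for every $t$.
The limits $\nu_t$ are probability vectors with $\nu_{t-1}=\nu_tB_t$.
They define a single law $Q$ on infinite hidden paths by
\begin{equation}\label{eq:Q}
Q(x_0,\dots,x_n)=\nu_n(x_n)\prod_{t=1}^nB_t(x_t,x_{t-1})
=\frac{\nu_n(x_n)}{\phi_n(x_n)}\,\phi_0(x_0)\prod_{t=1}^n\frac{M_t(x_{t-1},x_t)}{\pi_t}.
\end{equation}
Define
\[
\sigma_t=E_Q\,s(X_{t-1},X_t,Y_t),\qquad
\eta_t=-E_Q\log B_t(X_t,X_{t-1}),\qquad
\bar S_t=\sum_j\nu_t(j)\rho_t(j).
\]
Here $\eta_t\in[0,\log m]$ is the conditional entropy of $X_{t-1}$ given $X_t$.
Averaging \eqref{eq:rho} with respect to $\nu_t$ gives the \textit{exact} recursion
\begin{equation}\label{eq:exact}
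\bar S_t=\bar S_{t-1}+\gamma_t(\sigma_t-\bar S_{t-1}),\qquad\text{with}\qquad\|\bar S_t-S_t\|_1\le\omega_t .
\end{equation}
Similarly, put $h_0=0$ and $h_t=h_{t-1}+\gamma_t(\eta_t-h_{t-1})$.

We need three more facts.
First, taking logarithms in the definition of $B_t$ gives
\begin{equation}\label{eq:ident}
\eta_t+\ip{\sigma_t}{u_{t-1}}=\log\pi_t+E_Q\log\phi_t(X_t)-E_Q\log\phi_{t-1}(X_{t-1}).
\end{equation}
Second, the entropy under $Q$ of the path on an interval $J$ is at least $\sum_{t\in J}\eta_t$.
So Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\sum_{t\in J}\big(\eta_t+\ip{\sigma_t}{u}\big)\le\log Z_J(u),\quad\forall u\in\R^D .
\end{equation}
Third, $\phi_t(j)\ge\min M_t/(m\max M_t)$, so that
\begin{equation}\label{eq:phi}
\max_j|\log\phi_t(j)|\le\log m+2b_t\|u_{t-1}\|_\infty=o(\sqrt t).
\end{equation}
Indeed, $u_t$ is bounded in Model E, while $\|u_t\|_\infty=O(t^{1-\beta}+\log t)$ in Model F by \eqref{eq:floor}.

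\subsection{Boundedness and Limit Points}

Put $z^k=(\bar S_{n_k},h_{n_k})$.
Let $\zeta^k=(\sigma^k,\eta^k)$ and $\Lambda^k$ be the unweighted averages over $W_k$ of $(\sigma_t,\eta_t)$ and of $\log\pi_t$.
By Lemma \ref{lem:lln}, $\{\zeta^k\}$ is bounded.
Put $\Gamma_k=1-\prod_{t\in W_k}(1-\gamma_t)$.
By (S1) and $N_k=o(n_k^\beta)$, we have $\Gamma_k\to0$ and $\sum\Gamma_k=\infty$.
Moreover, when \eqref{eq:exact} is iterated across $W_k$, each $\sigma_t$ receives the weight $(1+o(1))\Gamma_k/N_k$, uniformly in $t$.
Since $\sigma_t$ and $\eta_t$ are nonnegative, it follows that
\begin{equation}\label{eq:window}
z^{k+1}=z^k+\Gamma_k\big(\zeta^k-z^k+o(1)\big).
\end{equation}
Thus $\{z^k\}$ is bounded, and its set $\Omega$ of limit points is compact and connected.
Also $S_t-\bar S_{n_k}\to0$ uniformly over $n_k\le t\le n_{k+1}$.
Hence $\{S_t\}$ is bounded, and its limit points are exactly the first components of points of $\Omega$.

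\begin{lemma}\label{lem:feas}
If $(S,h)\in\Omega$, then $S$ is admissible, and $h+\ip{S}{u}\le P(u)$ for all $u\in[-\infty,\infty)^D$.
\end{lemma}

\begin{proof}
By \eqref{eq:window}, any weak linear inequality that $\zeta^k$ satisfies up to $o(1)$ holds on $\Omega$.
For finite rational $u$, \eqref{eq:gibbs} and Lemma \ref{lem:lln} give $\eta^k+\ip{\sigma^k}{u}\le P(u)+o(1)$.
This proves the inequality for such $u$, and (P2) extends it to all $u$.

In Model F, $\sum_j[\sigma_t(i,j)-\sigma_t(j,i)]=\nu_{t-1}(i)-\nu_t(i)$.
This telescopes, so $S$ is admissible.
In Model E, condition on $X_{t-2}$ and $X_{t+1}$ in \eqref{eq:Q}.
This gives
\[
\sigma_t(i,j)\ge m^{-2}\exp\{-C(b_{t-1}+b_t+b_{t+1})\}.
\]
By Jensen's inequality, $S(i,j)\ge m^{-2}e^{-3C\bar b}>0$.
\end{proof}

For $z=(S,h)$, define the \textbf{free energy} $F(z)=h+\Phi(S)$.
It is continuous: in Model F, $\Phi$ is a linear combination of terms $x\log x$, and in Model E it is finite and convex on $\R^D$.
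On $\Omega$ define
\[
\Delta(z)=P(u(S))-F(z).
\]
By Lemma \ref{lem:feas}, $\Delta\ge0$, and in particular $P(u(S))>-\infty$.
The same lemma shows that
\begin{equation}\label{eq:zero}
\Delta(z)=0\ \Longrightarrow\ S\text{ is an EM fixed point with value }F(z).
\end{equation}

Let $I(S)$ be the set of finite coordinates of $u(S)$.
Write $\ip{\sigma}{u(S)}_I$ for the inner product restricted to $I(S)$.
The coordinates in $I(S)$ of the natural parameter $\psi$ returned by the M-step are continuous at $S$.
This is explicit in Model F, and follows from compactness and uniqueness in Model E.
In particular, $u(S')\ge u(S)-\eps\mathbf 1$ for admissible $S'$ near $S$.
By (P1), $\Delta$ is therefore lower semicontinuous.

The next lemma requires no control over how fast the rare coordinates of $u_t$ move.

\begin{lemma}\label{lem:opt}
Let $z=(S,h)\in\Omega$ and $\eps>0$.
There is a neighborhood of $z$ such that, for all large $k$ with $z^k$ in this neighborhood,
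\[
P(u(S))-\eps\le\Lambda^k\le\eta^k+\ip{\sigma^k}{u(S)}_I+\eps .
\]
\end{lemma}

\begin{proof}
Fix $\eps'>0$.
For a small enough neighborhood and large $k$, we have $|u_{t-1}-u(S)|\le\eps'$ on $I(S)$ for all $t\in W_k$.
Choose a rational $u^-\in U_{I(S)}$ between $u(S)-2\eps'\mathbf 1$ and $u(S)-\eps'\mathbf 1$.
Then $u_{t-1}\ge u^-$ in every coordinate.
For each block $J=(n,n']$ of $W_k$,
\[
\prod_{t\in J}\pi_t=\phi_nM_{n+1}\cdots M_{n'}\mathbf 1\ge\big(\min_j\phi_n(j)\big)\,Z_J(u^-).
\]
The logarithm of the first factor is $o(L_k)$ by \eqref{eq:phi}.
Hence Lemma \ref{lem:lln} and (P1) give $\Lambda^k\ge P(u(S))-2\eps'\bar b-o(1)$.

Next, average \eqref{eq:ident} over $W_k$.
The last two terms telescope, and contribute $o(1)$ by \eqref{eq:phi}.
Coordinates outside $I(S)$ occur only in Model F, where $u_{t-1}\le0$.
Discarding them gives
\[
\Lambda^k\le\eta^k+\ip{\sigma^k}{u(S)}_I+\eps'\bar b+o(1).
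\]
It remains to take $\eps'$ small.
\end{proof}

Covering $\Omega$ by finitely many such neighborhoods shows that $\{\Lambda^k\}$ is bounded.

\subsection{Convergence to the Fixed Points}

Put $\tau_k=\sum_{j<k}\Gamma_j$ and $R^k=\sum_{j<k}\Gamma_j\Lambda^j$.
Interpolate $(z^k,R^k)$ linearly between the times $\tau_k$.
The result $(\hat z,\hat R)$ is Lipschitz.
Hence every sequence of indices $k\to\infty$ has a subsequence along which
\[
\tau\mapsto\big(\hat z(\tau_k+\tau),\ \hat R(\tau_k+\tau)-R^k\big)
\]
converges uniformly on $[0,1]$.
Call the limit $(z(\tau),R(\tau))$ a \textbf{limit path}.
It is Lipschitz, and $z(\tau)=(S(\tau),h(\tau))\in\Omega$.

\begin{lemma}\label{lem:path}
Along any limit path, for almost every $\tau$,
\begin{equation}\label{eq:diff}
P(u(S(\tau)))\le\dot R(\tau)\le F(z(\tau))+\frac{d}{d\tau}F(z(\tau)).
\end{equation}
If $F(z(\tau))\le F(z(0))$ for some $\tau>0$, then $\Delta(z(0))=0$.
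\end{lemma}

\begin{proof}
Let the path be differentiable at $\tau<1$, and put $(\sigma,\eta)=\dot z(\tau)+z(\tau)$.
By \eqref{eq:window}, this vector is obtained by averaging $\zeta^j$, with weights $\Gamma_j$, over the windows that correspond to $[\tau,\tau+\tau']$, passing to the limit path, and letting $\tau'\downarrow0$.
The same averages of $\Lambda^j$ give $\dot R(\tau)$.
For small $\tau'$, the iterates concerned lie in any given neighborhood of $z(\tau)$.
The inequalities of Lemma \ref{lem:opt} at $z(\tau)$ are affine in $(\zeta^j,\Lambda^j)$.
So, with $S=S(\tau)$,
\begin{equation}\label{eq:avg}
\sigma\ge0,\qquad P(u(S))\le\dot R\le\eta+\ip{\sigma}{u(S)}_I .
\end{equation}

Since $\dot S+S\ge0$, every coordinate of $e^\tau S(\tau)$ is nondecreasing.
Therefore $I(S(\tau))$ changes only finitely often.
Between changes, $F(z(\tau))$ is locally Lipschitz, and the gradient of $\Phi$ in the coordinates $I(S)$ is $u(S)$.
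In Model F this is a direct calculation, the other coordinates being zero.
In Model E it follows from uniqueness of the maximizer.
Hence, almost everywhere,
\[
\frac{d}{d\tau}F(z)=\dot h+\ip{\dot S}{u(S)}_I=\eta+\ip{\sigma}{u(S)}_I-F(z).
\]
With \eqref{eq:avg}, this proves \eqref{eq:diff}.
As $F$ is continuous, integration gives
\[
F(z(\tau))-F(z(0))\ge\int_0^\tau\Delta(z(\tau'))\,d\tau' .
\]
Since $\Delta$ is nonnegative and lower semicontinuous, the integral is positive if $\Delta(z(0))>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We first show that $F(z^k)$ converges.
Otherwise, by Theorem \ref{thm:sard}, we can choose
\[
\liminf_kF(z^k)<v'<v<\limsup_kF(z^k)
\]
such that $v$ is not the value of a fixed point.
There are arbitrarily large pairs $k<k'$ such that $F(z^k)\ge v$, $F(z^j)<v$ for $k<j\le k'$, and $F(z^{k'})<v'$.
By uniform continuity, $F(z^k)\to v$ along these pairs, and $\tau_{k'}-\tau_k$ is bounded away from zero.
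The indices $k$ thus yield a limit path with $F(z(0))=v$ and $F(z(\tau))\le v$ for small $\tau$.
By Lemma \ref{lem:path} and \eqref{eq:zero}, $v$ is the value of a fixed point, which is a contradiction.

Let $\ell_\infty=\lim F(z^k)$, so that $F=\ell_\infty$ on $\Omega$.
Every point of $\Omega$ starts a limit path.
Hence $\Delta=0$ on $\Omega$ by Lemma \ref{lem:path}, and Item 1 follows from \eqref{eq:zero}.

For Item 2, \eqref{eq:diff} now gives $\dot R=\ell_\infty$ along every limit path.
Lemma \ref{lem:opt} and compactness give $\Lambda^k\ge\ell_\infty-o(1)$.
Together these imply
\[
\sum_{j:\ \tau_k\le\tau_j<\tau_k+1}\Gamma_j\,|\Lambda^j-\ell_\infty|\to0\quad\text{as }k\to\infty .
\]
By (S1), both $n_j$ and $\Gamma_j/N_j$ vary by at most a bounded factor over the range of this sum.
Dividing time into such ranges, we obtain $\sum_{j\le k}N_j|\Lambda^j-\ell_\infty|=o(n_k)$.
This proves Item 2 along the sequence $n_k$.
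Finally, $\log\pi_t\le Cb_t$ and $\Lambda^k$ is bounded.
So $\sum_{t\in W_k}|\log\pi_t|=O(N_k)=o(n_k)$, which takes care of the other values of $n$.

For Items 3 and 4, let $(\theta,S)$ be a limit point of $(\theta_t,S_t)$.
In Model E, $u(S)=\psi(\theta)$.
The same holds in Model F if $\theta$ is interior.
Indeed, an active state $i$ then has $S(i,j)>0$ for every $j$, so all states are active.
Thus $\ell(\theta)=\ell_\infty$.
By \eqref{eq:fixed}, $\ell-\ip{S}{\psi(\cdot)}$ has an unconstrained local minimum at $\theta$.
Hence $\ell$ and $\ip{S}{\psi(\cdot)}$ have the same gradient there.
The latter function is maximal over $\Theta$ at $\theta$, which gives both stationarity assertions.

Suppose finally that $\theta$ is an isolated interior zero of $\nabla\ell$.
Among the limit points of $\{S_t\}$, those with $u(S)=\psi(\theta)$ form a relatively open set.
This set is also closed.
In Model E this follows from continuity, and in Model F the set is a single point because $q_\theta$ has a unique stationary law.
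By connectedness it contains every limit point, so $\theta_t\to\theta$.
\end{proof}

\section{Rates of Convergence and Efficiency}\label{sec:rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\textit{Step 1: The stationary smoother.}
Restrict $\theta$ to a small ball about $\theta^*$.
Below, $\kappa<1$ is a constant that may be increased finitely many times.
The Doeblin condition in Lemma \ref{lem:smooth} holds in both directions of time, and also when the endpoints of the path are fixed.
Hence, under a Gibbs law at $\psi(\theta)$, the conditional law of $(X_{t-1},X_t)$ given $X_{t-L}$ and $X_{t+L}$ varies by at most $C\kappa^L$ in total variation as these two states vary.

Let $\tilde\sigma_t^L(\theta)$ be the mean of $s(X_{t-1},X_t,Y_t)$ under the Gibbs law on $(t-L,t+L]$.
It follows that $\tilde\sigma_t^L$ converges to a limit $\tilde\sigma_t$, with uniform error $O(b_t\kappa^L)$.
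Its first two derivatives are sums of cumulants of orders two and three, each involving the time $t$.
By \eqref{eq:term}, $\tilde\sigma_t^L$ and these derivatives are bounded by
\[
D_t=C\sum_{r\in\mathbb Z}\kappa^{|r|}b_{t+r}^3=\tO(1).
\]
Hence $\tilde\sigma_t$ has a $D_t$-Lipschitz gradient.
Difference quotients with step of order $\kappa^{L/2}$ show that $\nabla\tilde\sigma_t^L(\theta^*)-\nabla\tilde\sigma_t(\theta^*)=O(D_t\kappa^{L/2})$.

Let $f_t$ be any component of $\tilde\sigma_t(\theta^*)$, $\nabla\tilde\sigma_t(\theta^*)$ or $D_t$.
We claim that almost surely, for every $\eps>0$,
\begin{equation}\label{eq:fluct}
\sum_{t\in J}(f_t-Ef_0)=O\big(n^\eps|J|^{1/2}\big)\quad\text{uniformly over intervals }J\subseteq(0,n].
\end{equation}
To see this, take $L=\lceil\log^2n\rceil$.
Replace $f_t$ by its approximation based on $Y_{t-L},\dots,Y_{t+L}$, clipped at $\pm n^{\eps/2}$.
Every moment of the error decays faster than every power of $n$.
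Apply \eqref{eq:mom} to each residue class modulo $2L+1$.
This bounds the $L^{2r}$ norm of the sum in \eqref{eq:fluct} by $C_rLn^{\eps/2}|J|^{1/2}$.
Markov's inequality with large $r$, a union bound over $J$, and the Borel--Cantelli lemma prove the claim.

Differentiating the likelihood, and using the forgetting bound above, gives
\begin{equation}\label{eq:fisher}
\nabla\log p_\theta(Y_1^n)=\nabla\psi(\theta)^\top\sum_{t=1}^n\tilde\sigma_t(\theta)+\tO(1).
\end{equation}
By Lemma \ref{lem:smooth} and the ergodic theorem, $\nabla\ell(\theta)=\nabla\psi(\theta)^\top E\tilde\sigma_0(\theta)$.
Define
\[
S^*=E\tilde\sigma_0(\theta^*),\quad V=E\nabla\tilde\sigma_0(\theta^*),\quad
\Psi=\nabla\psi(\theta^*),\quad H_c=-\nabla^2\ip{S^*}{\psi(\cdot)}(\theta^*).
\]
Then $\Psi^\top S^*=0$ and $H=H_c-\Psi^\top V$.

\textit{Step 2: Linearization.}
Suppose that $\theta_t\to\theta^*$.
Then $\delta_t$ is bounded below, so $\omega_t=\tO(\gamma_t)$ by Lemma \ref{lem:mem}, and Theorem \ref{thm:conv} applies.
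For each limit point $S$ of $\{S_t\}$, the function $\ell-\ip{S}{\psi(\cdot)}$ has a local minimum at $\theta^*$.
Therefore
\begin{equation}\label{eq:hess}
-\nabla^2\ip{S}{\psi(\cdot)}(\theta^*)\succeq H\succ0 .
\end{equation}
By the implicit function theorem, the M-step is smooth near each such $S$.
With \eqref{eq:exact}, this gives $u_r-u_t=\tO(\gamma_t)$ for $|r-t|\le L:=\lceil\log^2t\rceil$.

Condition $Q$ on $X_{t-L}$ and $X_{t+L}$.
By \eqref{eq:Q}, replacing all the intervening parameters by $\theta_t$ changes the log-probability of each path by $\tO(\gamma_t)$.
Hence
\[
\sigma_t=\tilde\sigma_t(\theta_t)+\tO(\gamma_t).
\]
By \eqref{eq:fluct}, the window averages $\sigma^k$ tend to $S^*$.
So $e_t:=\bar S_t-S^*\to0$.
The derivative of the M-step at $S^*$ is $G=H_c^{-1}\Psi^\top$, and thus
\begin{equation}\label{eq:theta}
\theta_t-\theta^*=Ge_{t-1}+O(\|e_{t-1}\|^2)+\tO(\gamma_t).
\end{equation}
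Put $A=\mathrm{Id}-VG$, $\xi_t=\tilde\sigma_t(\theta^*)-S^*$, and $\Xi_t=(\nabla\tilde\sigma_t(\theta^*)-V)G$.
Then \eqref{eq:exact} becomes
\begin{equation}\label{eq:lin}
\frac{e_t-e_{t-1}}{\gamma_t}=-Ae_{t-1}+\xi_t+\Xi_te_{t-1}+O(D_t\|e_{t-1}\|^2)+\tO(\gamma_t).
\end{equation}
By \eqref{eq:hess}, the eigenvalues of $GV=\mathrm{Id}-H_c^{-1}H$ lie in $[0,1)$.
Hence those of $A$ lie in $(0,1]$, and
\begin{equation}\label{eq:GA}
GA^{-1}=(\mathrm{Id}-GV)^{-1}G=H^{-1}\Psi^\top .
\end{equation}

\textit{Step 3: The rate.}
Fix $\eps\in(0,\beta)$.
Put $N=\lceil n^{\beta-\eps}\rceil$ and $\Gamma=\sum_{n<t\le n+N}\gamma_t$, so that $\Gamma\to0$.
By \eqref{eq:fluct}, the sum of $D_t$ over this range is $O(N)$.
Since $\gamma_t$ is monotone, summation by parts bounds the partial sums of $\gamma_t\xi_t$ and $\gamma_t\Xi_t$ over this range by $\tO(\Gamma N^{-1/2})$.
Summing \eqref{eq:lin} with weights $\gamma_t$ first gives
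\[
\max_{n\le t\le n+N}\|e_t-e_n\|=O(\Gamma\|e_n\|)+\tO(\Gamma N^{-1/2}).
\]
We may therefore replace $e_{t-1}$ by $e_n$ on the right side of \eqref{eq:lin} and sum again.
As $e_n\to0$, the result is
\[
e_{n+N}=(\mathrm{Id}-\Gamma A)e_n+o(\Gamma\|e_n\|)+\tO(\Gamma N^{-1/2}).
\]
In a suitable norm, $\|\mathrm{Id}-\Gamma A\|\le1-c'\Gamma$ for some $c'>0$ and all small $\Gamma$.
Since $\beta<1$, any fixed power of $n$ changes by a factor $1+o(\Gamma)$ between $n$ and $n+N$.
Induction over successive ranges gives $e_n=\tO(n^{-(\beta-\eps)/2})$.
As $\eps$ is arbitrary, $e_n=\tO(\gamma_n^{1/2})$.
The first assertion now follows from \eqref{eq:theta}.

\textit{Step 4: The product term.}
Let $J=(r,r']\subseteq(n,2n]$ have length at most $1/\gamma_n$.
By \eqref{eq:fluct}, \eqref{eq:lin} and Step 3,
\[
e_{r'}-e_r=\tO\big(\gamma_n|J|^{1/2}+\gamma_n^{3/2}|J|\big)=\tO\big(\gamma_n|J|^{1/2}\big),
\]
uniformly in $J$.
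Put $T(J)=\sum_{t\in J}\Xi_t(e_{t-1}-e_r)$.
If $J$ is bisected at $r''$ into a left half $J'$ and a right half $J''$, then
\[
T(J)-T(J')-T(J'')=\Big(\sum_{t\in J''}\Xi_t\Big)(e_{r''}-e_r)=\tO(\gamma_n|J|).
\]
The function $T$ vanishes on single points, and there are $O(\log n)$ levels of bisection.
Hence $T(J)=\tO(1)$.
Also $\sum_{t\in J}\Xi_te_r=\tO(|J|^{1/2}\gamma_n^{1/2})=\tO(1)$.
Summing over such intervals, and then over dyadic ranges, gives $\sum_{t\le n}\Xi_te_{t-1}=\tO(n^{1-\beta})$.

\textit{Step 5: Averaging.}
Sum \eqref{eq:lin} over $t\le n$.
By summation by parts and Step 3, the left side is $\tO(n^{\beta/2})$.
The last three terms on the right contribute $\tO(n^{1-\beta})$.
Thus
\[
A\sum_{t\le n}e_{t-1}=\sum_{t\le n}\xi_t+\tO\big(n^{1-\beta}+n^{\beta/2}\big).
\]
Multiply by $GA^{-1}/n$.
Then \eqref{eq:eff} follows from \eqref{eq:theta}, \eqref{eq:GA}, \eqref{eq:fisher} and $\Psi^\top S^*=0$.
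\end{proof}

\section{Conclusions and Problems for Future Research}

We have proved that online EM for HMMs converges almost surely to the set of EM fixed points in the cases listed in Theorem \ref{thm:coal}.
For finite alphabets the limits may have zero entries, inactive states, or reducible transition matrices.
We have also shown that averaging recovers the first-order behavior of maximum likelihood at a nondegenerate interior maximum.

Several problems remain.
We do not know whether coalescence can fail in Model F when $\mu_t=0$ and either $\beta<1$ or $c\ge1$.
By Theorems \ref{thm:conv} and \ref{thm:coal}, a counterexample to convergence would need some transition probability to be $O(\gamma_t)$ along a subsequence.
As with batch EM, a fixed point need not be a local maximum, and we have not shown that saddle points are avoided.
Finally, it would be useful to extend the analysis to general state spaces, where the filter is replaced by a particle approximation.

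\end{document}
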